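# Convergence of sequential and asynchronous iterations with fixed and moving semialgebraic pools

Claude

*Autonomous unpublished manuscript*

**Summary.** We prove an inequality for iterations in $\mathbb R^k$ whose steps follow, in arbitrary order, subgradients of finitely many semialgebraic functions or normals to finitely many semialgebraic sets. For nearest point projections it bounds the squared distance between two iterates by a constant times the sum of the squared steps between them. Neither convexity nor a common point is assumed, and the constant depends only on the dimension and on the number and complexity of the sets. If the data move with a monotone parameter, definably in an o-minimal structure and with bounded complexity, the inequality persists on bounded sets with one additional term of bounded variation. We deduce the convergence of sequential iterations, and of asynchronous iterations with bounded delays, for possibly discontinuous operators of this kind which satisfy a quantitative paracontraction inequality at a single point. Infinite pools which are not summable perturbations of finite ones are included.

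*Mathematics Subject Classifications (2020):* 65F10, 65K05, 47J26, 14P10

## 1 Introduction

We consider the iteration

$$x_i=T_i(x_{i-1}),\qquad i=1,2,\ldots, \tag{1.1}$$

in the Euclidean space $\mathbb R^k$, together with an asynchronous version of it. Elsner, Koltracht and Neumann [7] proved that (1.1) converges when the $T_i$ are drawn, in any order, from a finite pool of continuous paracontractions with a common fixed point. Their compactness argument gives no estimate. They asked whether continuity can be dropped, and they proposed the study of infinite pools, which their theorem covers only as summable perturbations of finite ones.

For semialgebraic data we replace compactness by an inequality. Suppose that each $x_i$ is a point nearest to $x_{i-1}$ in one of $n$ closed semialgebraic sets. We show that

$$\|x_l-x_0\|\le K\Big(\sum_{i=1}^l\|x_i-x_{i-1}\|^2\Big)^{1/2}, \tag{1.2}$$

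where $K$ depends only on $k$, $n$ and the complexity of the sets. It does not depend on their position, on the angles between them, on the order of the projections, or on $x_0$ and $l$.

Now let the sets depend on a parameter $t$, in the nonoscillating sense of Definition 1, and let the $i$th step use the value $t_i$, where $t_1\le t_2\le\cdots$. Then for iterates in a given ball

$$\|x_l-x_0\|\le K\Big(\sum_{i=1}^l\|x_i-x_{i-1}\|^2\Big)^{1/2}+\psi(t_l)-\psi(t_1), \tag{1.3}$$

with a bounded increasing function $\psi$. Here $K$ and $\psi$ depend on the moving sets and on the ball. We prove both inequalities in a form which also covers subgradient, Gauss–Newton and proximal steps.

Inequality (1.3) joins two lines of earlier work. For linear subspaces, (1.2) is due to Kirchheim, Kopecká and Müller [10, 11], who construct functions with Lipschitz gradients tangent to the subspaces. The last term of (1.3) corresponds to the length estimates of Kurdyka [12] for gradient curves and of Daniilidis and Drusvyatskiy [5] for sweeping by a single moving set. Convergence proofs based on such estimates, as in Attouch, Bolte and Svaiter [2], rely on one function whose decrease controls the length of the path. Lai and Song [13] and Chzhen and Schechtman [4] use stratifications to treat subgradient steps for one function. Here several sets or functions alternate without restriction, and the path may have infinite length.

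In Sect. 2 we define the steps and operators to be studied and give examples. In Sect. 3 we prove the inequality (Theorem 1) and the convergence of sequential and asynchronous iterations (Theorem 2). In Sect. 4 we consider linear systems with constraints and obtain rates which hold under arbitrary repetitions. In Sect. 5 we treat infinite pools of projections (Theorem 3) and show that a condition on their motion is needed.

## 2 Tame operators

Throughout, $\|\cdot\|$ is the Euclidean norm. We use the standard facts on semialgebraic and o-minimal sets, namely cell decomposition, dimension, definable choice and piecewise monotonicity, with their uniformity in families (see [6]).

**Definition 1.** A function $S:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ has *complexity at most $d$* if the graph of its finite part is a Boolean combination of sign conditions on at most $d$ polynomials of degree at most $d$. A set is identified with its indicator function, which is $0$ on the set and $+\infty$ elsewhere. A *pool* is an $n$-tuple $\mathcal S=(S_1,\ldots,S_n)$ of such functions. A *moving pool* is a family $\mathcal S^t$, $t\in\mathbb R$, of pools with the same $n$ and $d$, such that the functions $(x,t)\mapsto S_j^t(x)$ are definable in one o-minimal structure on the real field.

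For instance, the coefficients of the polynomials may be built from $t$ by algebraic operations, exponentials and logarithms [17].

We write $g\in\partial S(z)$ if $S(z)$ is finite and $S(w)\ge S(z)+\langle g,w-z\rangle+o(\|w-z\|)$ as $w\to z$.

**Definition 2.** A *step* $x\to x'$ of a pool is a representation

$$x'=x-ug,\qquad u\in\mathbb R,\quad g\in\partial S_j(z),$$

for some $j$ and some *base point* $z$. Its *cost* is

$$c=|uS_j(z)|+\|x'-x\|\big(\|x'-x\|+\|z-x\|\big).$$

We also allow the trivial step $x\to x$, with base point $x$ and cost $0$.

**Definition 3.** An operator $T:\mathbb R^k\to\mathbb R^k$ is *tame at $y$*, for a given pool and with constant $\beta$, if every $x\to T(x)$ is a step of the pool whose base point and cost satisfy

$$\|z-x\|\le\|x-y\|,\qquad c\le\beta\big(\|x-y\|^2-\|T(x)-y\|^2\big). \tag{2.1}$$

Since $c\ge\|T(x)-x\|^2$, either $T(x)=x$ or $\|T(x)-y\|<\|x-y\|$. A paracontraction in the sense of [7] is continuous and has this property at *every* fixed point $y$. Here neither is required. In the examples $0<\omega\le2-\eta$, with $\eta>0$ fixed.

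*Example 1.* Let $B$ be a closed semialgebraic set which is star-shaped about $y$. For each $x$ choose a nearest point $z\in B$, and put $T(x)=x-\omega(x-z)$. Then $x-z$ is a subgradient of the indicator of $B$ at $z$, and the cost is $\omega(1+\omega)\|x-z\|^2$. As $B$ contains the segment $[y,z]$, we have $\langle x-z,y-z\rangle\le0$. Hence

$$\|x-y\|^2-\|T(x)-y\|^2\ge\omega(2-\omega)\|x-z\|^2,$$

and $T$ is tame at $y$ with $\beta=3/\eta$. Hard thresholding and truncation of the singular value decomposition are discontinuous operators of this type, with $y=0$.

*Example 2.* Let $S$ be finite and semialgebraic. Suppose that whenever $S(x)>0$ there is $g\in\partial S(x)$ with $\langle g,x-y\rangle\ge S(x)$. This holds if $S$ is convex and $S(y)\le0$, and also if $S$ is a homogeneous polynomial of positive degree and $y=0$. Put

$$T(x)=x-\omega\frac{S(x)}{\|g\|^2}\,g\quad\text{if }S(x)>0,\qquad T(x)=x\quad\text{otherwise}.$$

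With $z=x$, the estimates of Example 1 hold with $S(x)/\|g\|$ in place of $\|x-z\|$. So this relaxed Gauss–Newton operator is tame at $y$ with $\beta=3/\eta$.

*Example 3.* Let $S\ge0$ be lower semicontinuous and semialgebraic, with $S(y)=0$ and $S(y+\lambda(x-y))\le\lambda S(x)$ for $0<\lambda<1$. For $u>0$ let $T(x)=z$ be any minimizer of $uS(z)+\frac12\|z-x\|^2$. Then $g=(x-z)/u$ lies in $\partial S(z)$, and $\langle g,z-y\rangle\ge S(z)$. The cost is $uS(z)+2\|x-z\|^2$, while

$$\|x-y\|^2-\|z-y\|^2\ge2uS(z)+\|x-z\|^2.$$

Thus $T$ is tame at $y$ with $\beta=2$, for every $u$.

*Example 4.* On $\mathbb R$ let $T(x)=-(x+\operatorname{sign}x)/2$ for $|x|>1$, and $T(x)=0$ otherwise. The only fixed point is $0$, and $|T(x)|<|x|$ for $x\ne0$. The orbit of $2$ accumulates at both $1$ and $-1$. So continuity cannot simply be deleted from the theorem of [7].

## 3 Main results

**Theorem 1.** (a) *There is $K=K(k,n,d)$ such that, if $x_{i-1}\to x_i$, $i=1,\ldots,l$, are steps of a pool with costs $c_i$, then*

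$$\|x_l-x_0\|\le K\Big(\sum_{i=1}^lc_i\Big)^{1/2}. \tag{3.1}$$

(b) *For every moving pool and every $R>0$ there are a constant $K$ and a bounded continuous increasing function $\psi$ with the following property. Let $t_1\le\cdots\le t_l$, let $x_{i-1}\to x_i$ be a step of $\mathcal S^{t_i}$ with cost $c_i$, and let all the $x_i$ and all base points have norm at most $R$. Then*

$$\|x_l-x_0\|\le K\Big(\sum_{i=1}^lc_i\Big)^{1/2}+\psi(t_l)-\psi(t_1). \tag{3.2}$$

*If the functions $(x,t)\mapsto S_j^t(x)$ themselves have complexity at most $d$, then $K$ and $(\sup\psi-\inf\psi)/R$ can be bounded in terms of $k,n,d$.*

For a pool $\mathcal S$ define the closed convex symmetric sets

$$G(x)=\{v\in\mathbb R^k:\ |\langle g,v\rangle|\le|S_j(x)|\text{ for all }j\text{ and all }g\in\partial S_j(x)\}.$$

A vector field $v$ is *compatible* with $\mathcal S$ if it is $1$-Lipschitz and $v(x)\in G(x)$ for all $x$. The integral of such a field along a step is at most the cost of the step. We first construct many compatible fields and then test the path against them at all scales.

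We use the following theorem of Fefferman and Shvartsman [8, Theorem 1.1].

**Selection theorem.** *Assign to each point of a metric space a nonempty compact convex subset of $\mathbb R^k$. If the restriction to every set of at most $2^k$ points has a $\lambda$-Lipschitz selection, then there is a $\gamma\lambda$-Lipschitz selection on the whole space. Here $\gamma\ge1$ depends only on $k$.*

The finite selections will come from derivations. Let $\mathbb K$ be an ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on $\mathbb N$. It is real closed. It is also countably saturated: countably many semialgebraic conditions have a common solution if any finitely many of them do. The field $\mathbb L=\mathbb K(\sqrt{-1})$ is algebraically closed.

For $a,b\in\mathbb L$ write $a\preceq b$ if $|a|\le C|b|$ for some $C\in\mathbb N$, and $a\prec b$ if $b\preceq a$ fails. A derivation $D:F\to\mathbb L$ on a subfield $F\subset\mathbb L$ is *bounded* if $Da\preceq a$ for all $a\in F$. Note that the property $Da\preceq a$ passes to products and quotients. The next lemma is akin to the extension theorems for monotone valued differential fields in [1, Ch. 6].

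**Lemma 1.** *A bounded derivation on a countable subfield $F\subset\mathbb L$ extends to a bounded derivation on a countable subfield containing any given finite subset of $\mathbb L$.*

*Proof.* It suffices to extend $D$ to the algebraic closure of $F$, and from an algebraically closed $F$ to a simple transcendental extension.

The derivation extends uniquely to the algebraic closure. We show that $D(a-b)\preceq a-b$ for algebraic $a,b$ with $\deg a\ge\deg b$, by lexicographic induction on $(\deg a,\deg b)$, the degrees being taken over $F$. Taking $b=0$ then gives boundedness. We may assume that $\deg a\ge2$ and $h=a-b\ne0$. Let $P$ be the monic minimal polynomial of $a$, and let $a^*\ne a$ be a root of $P$ nearest to $a$.

Suppose first that $h\preceq a-a^*$, and write $P(b+X)=\sum e_\nu X^\nu$. Each $e_\nu$ is a polynomial in $b$ over $F$ of degree less than $\deg b$. It is therefore a product of an element of $F$ and of factors $b-b'$ with $\deg b'<\deg b$. By induction $De_\nu\preceq e_\nu$. We have

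$$\sum e_\nu h^\nu X^\nu=h(X-1)\prod_{a'\ne a}\big(a-a'+h(X-1)\big),$$

where $a'$ runs through the other roots of $P$. This shows that $e_\nu h^\nu\preceq hP'(a)$. Applying $D$ to $\sum e_\nu h^\nu=0$ gives

$$P'(a)\,Dh=-\sum h^\nu De_\nu\preceq hP'(a),$$

so $Dh\preceq h$.

Suppose next that $a-a^*\prec h$. Then $P'$ has a root $b'$ with $a-b'\preceq a-a^*$. Otherwise the polynomial $P'(a+X(a^*-a))/P'(a)$ would differ from $1$ by a polynomial with infinitesimal coefficients, although its formal integral over $[0,1]$ is zero. We have $\deg b'<\deg a$. The argument of the first case applies to $(a,b')$, since it uses the induction hypothesis only for elements of degree less than $\deg a$. The induction hypothesis also applies to the pair formed by $b$ and $b'$. As $a-b'\preceq h$ and $b'-b\preceq h$, addition gives $Dh\preceq h$.

Now let $F$ be algebraically closed and $w\notin F$. We seek $e\in\mathbb L$ with

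$$e-Da\preceq w-a\qquad\text{for all }a\in F. \tag{3.3}$$

If some $a_0\in F$ satisfies $w-a_0\preceq w-a$ for all $a\in F$, take $e=Da_0$. Otherwise choose for each $a$ an element $a^+\in F$ with $w-a^+\prec w-a$, and consider the conditions $|e-Da^+|\le|w-a|$. Any finitely many of them are satisfied by $e=Db$, where $b$ is the nearest to $w$ of the elements $a^+$ involved. By saturation they have a common solution, and it satisfies (3.3). Put $Dw=e$. Since polynomials over $F$ split into linear factors, the resulting derivation of $F(w)$ is bounded. $\square$

For given $k,n,d$, all pools are the members $\mathcal S^q$ of one semialgebraic family defined over $\mathbb Q$. The parameter $q$ lists the coefficients and encodes the Boolean formulas. The next lemma is a variant of the Lipschitz stratification theorems of Mostowski [14] and Parusiński [15]. Nonarchimedean fields were used for such theorems by Halupczok and Yin [9]. We prove the uniform version that we need.

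**Lemma 2.** *There is an integer $N=N(k,n,d)$, and there are closed sets $\{0\}\subset X_0\subset\cdots\subset X_k=\mathbb R^k$ depending semialgebraically on $q$, with the following properties. The set $X_0$ has at most $N$ points. For $1\le m\le k$ put $\delta_m(x)=\operatorname{dist}(x,X_{m-1})$. Then $X_m\setminus X_{m-1}$ is a union of at most $N$ pieces such that, whenever $p,p'$ lie in one piece and $0<\|p'-p\|<\delta_m(p)/2$, some field $v$ compatible with $\mathcal S^q$ satisfies*

$$\|v(p)\|=\delta_m(p)/N,\qquad\langle v(p),p'-p\rangle\ge\tfrac12\|v(p)\|\,\|p'-p\|. \tag{3.4}$$

*Proof.* In this proof a family means a semialgebraic family defined over $\mathbb Q$ and indexed by $q$. We construct families $X_m$ with $\dim X_m\le m$ by downward induction.

Let $X_m$ be given, with $m\ge1$. Choose finitely many rational orthogonal coordinate systems such that every $m$-plane is a graph of slope less than $1/2$ over the first $m$ coordinates in one of them. Partition the $m$-dimensional regular part of $X_m$ according to its tangent planes, and apply cell decomposition in the corresponding coordinates. This writes $X_m$ as the union of a family of dimension less than $m$ and finitely many families $Y$. Each $Y$ is, in its own coordinates, the graph of a $C^1$ map $h$ on an open set $U\subset\mathbb R^m$, with $\|h'\|\le1/2$.

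Fix $Y$ and put $r=2^k$. Call a family $Z$ *thin* if its members are closed subsets of $\mathbb R^m$ of dimension less than $m$ which contain $0$ and the boundary of $U$.

*Claim.* There are a thin family $Z$ and an integer $C\ge1$ with the following property. Let $q$ be arbitrary, $y\in U\setminus Z$, $\|\xi\|\le\operatorname{dist}(y,Z)$ and $x_1,\ldots,x_r\in\mathbb R^k$. Put $x_0=(y,h(y))$ and $v_0=(\xi,h'(y)\xi)$. Then there are $v_1,\ldots,v_r$ with

$$v_a\in C\,G(x_a),\qquad\|v_a-v_b\|\le C\|x_a-x_b\|\qquad(0\le a,b\le r). \tag{3.5}$$

Suppose not. There are only countably many thin families. For each $l$ choose a counterexample for $C=l$ and for the union of the first $l$ of them. In the ultrapower we obtain $q,y,\xi,x_1,\ldots,x_r$ over $\mathbb K$ for which (3.5) has no solution with any $C\in\mathbb N$. Put $F_0=\mathbb Q(q)$. Every nonempty set $Z\subset\mathbb K^m$ of dimension less than $m$ which is semialgebraic over $F_0$ lies in the member at $q$ of a thin family. Hence

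$$y\notin Z,\qquad\|\xi\|\le\operatorname{dist}(y,Z)\qquad\text{for every such }Z. \tag{3.6}$$

In particular the coordinates of $y$ are algebraically independent over $F_0$. Define a derivation on $F_0(y)$ by $D|_{F_0}=0$ and $Dy=\xi$. We check that it is bounded. Let $P$ be a polynomial over $F_0$ of degree $e\ge1$ in the $i$th variable. Let $Z$ consist of the points where its leading coefficient in that variable vanishes, and of the points whose $i$th coordinate is the real part of a root of $P$ in that variable, the others being fixed. Then $\dim Z<m$. Factoring $P$ in the $i$th variable gives

$$\Big|\frac{\partial P}{\partial y_i}(y)\Big|\le\frac{e\,|P(y)|}{\operatorname{dist}(y,Z)}.$$

By (3.6) it follows that $D(P(y))\preceq P(y)$ for every polynomial $P$, as required. By Lemma 1 we extend $D$ boundedly to a field containing the coordinates of all $x_a$ and all finite values $S_j(x_a)$.

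We need a chain rule. Let $w$ have algebraically independent coordinates over $F_0$, and let $\varphi$ be semialgebraic over $F_0$ and defined at $w$. Every set which is semialgebraic over $F_0$ and contains $w$ is a neighbourhood of $w$. So $\varphi$ is $C^1$ near $w$, and each of its components satisfies there the minimal polynomial equation which it satisfies at $w$. Differentiating this equation, and also applying $D$ to it, gives $D(\varphi(w))=\varphi'(w)Dw$. In particular $Dx_0=v_0$.

Next let $g\in\partial S_j(x_a)$. Write $x_a=\varphi(w)$, where $w$ is a transcendence basis chosen among the coordinates of $x_a$ and $\varphi$ is semialgebraic over $F_0$. Then $\varphi'(w)^{\mathsf T}g$ is a subgradient of the $C^1$ function $S_j\circ\varphi$ at $w$, and hence is its gradient. Therefore

$$D(S_j(x_a))=g^{\mathsf T}Dx_a.$$

If $w$ is empty, both sides vanish. As $D$ is bounded, the vectors $v_a=\operatorname{Re}Dx_a$ satisfy (3.5) with some $C\in\mathbb N$. This contradiction proves the claim.

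Let $X_{m-1}$ be the closure of the union of $\{0\}$, the part of dimension less than $m$ set aside above, and, for every $Y$, the set $\overline Y\setminus Y$ and the graph of $h$ over $U\cap Z$. It has dimension less than $m$. The pieces are the sets $Y\setminus X_{m-1}$.

Let $p=(y,h(y))$ lie in a piece. Lift to $Y$ the half-open segment from $y$ to a nearest point of $Z$. The lifted curve has length at most $2\operatorname{dist}(y,Z)$ and tends to a point of $X_{m-1}$. Thus $\operatorname{dist}(y,Z)\ge\delta_m(p)/2$.

If $p'=(y',h(y'))$ is as in the lemma, it follows that $[y,y']\subset U$ and $\|h(y')-h(y)\|\le\|y'-y\|/2$. Let $\xi$ be the positive multiple of $y'-y$ of length $\delta_m(p)/2$. The cosine of the angle between $v_0$ and $p'-p$ is then at least $3/5$. By the claim and the selection theorem, the map

$$x\mapsto\{v\in C\,G(x):\ \|v-v_0\|\le C\|x-p\|\}$$

has a $\gamma C$-Lipschitz selection. Its value at $p$ is $v_0$. If $N\ge2\gamma C$, a positive multiple of this selection is compatible and satisfies (3.4). Only finitely many families occur in the induction, and the finite sets $X_0$ have bounded cardinality. So one $N$ serves for all $q$. $\square$

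The next two lemmas carry these fields along a moving pool. The first uses the selection argument of [5, 12].

**Lemma 3.** *Let $f(w,t)$ be bounded, definable and $1$-Lipschitz in $w$, where $w$ ranges over a closed ball of $\mathbb R^e$ and $t\in\mathbb R$. There are a finite set $E$ and a bounded continuous nondecreasing function $\phi$ such that*

$$|f(w,t)-f(w,s)|\le\phi(t)-\phi(s)\qquad\text{if }s\le t\text{ and }[s,t]\cap E=\emptyset.$$

*In a definable family with a fixed ball and a fixed bound for $|f|$, the numbers $|E|$ and $\sup\phi-\inf\phi$ are uniformly bounded.*

*Proof.* Let $A$ be the open set on which $f$ is $C^1$. Its complement has dimension at most $e$, so the set $E$ of those $t$ for which $A_t=\{w:(w,t)\in A\}$ is not dense is finite. If $t\notin E$, then $f(w,\cdot)$ is continuous at $t$ for a dense set of $w$, and hence for all $w$.

For $t\notin E$ put $\lambda(t)=\sup_{w\in A_t}|\partial_tf(w,t)|$. Choose $w_M(t)\in A_t$, definably in $M>0$ and $t$, at which $|\partial_tf|\ge\frac12\min(\lambda(t),M)$. For all but finitely many $t$,

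$$\tfrac12\min(\lambda(t),M)\le\Big|\frac d{dt}f(w_M(t),t)\Big|+\|w_M'(t)\|.$$

The function $f(w_M(t),t)$ and the coordinates of $w_M$ are bounded. The number of their intervals of monotonicity is bounded independently of $M$, and uniformly in definable families. Integrating and letting $M\to\infty$ shows that $\lambda$ is integrable, with a uniform bound. Put $\phi(t)=\int_{-\infty}^t\lambda$.

For a dense set of $w$, the line $\{w\}\times\mathbb R$ has only finitely many points outside $A$. The inequality follows for these $w$ by integration, and for all $w$ by continuity. $\square$

For a moving pool choose $q(t)$ definably with $\mathcal S^t=\mathcal S^{q(t)}$. This defines $G^t$, $X_m^t$ and $\delta_m(x,t)$. Let $\Omega$ be the closed ball of radius $2R$ about $0$, and put $L=2\gamma$.

**Lemma 4.** *There are a finite set $E$ and a bounded continuous strictly increasing function $\tau$ with the following properties. Let $\Theta$ be a component of $\mathbb R\setminus E$, and give $\Omega\times\Theta$ the metric*

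$$\rho\big((x,t),(x',t')\big)=\|x-x'\|+|\tau(t)-\tau(t')|.$$

(i) *The functions $\delta_m$, $1\le m\le k$, are $1$-Lipschitz.*

(ii) *Let $t_0\in\Theta$ and $p\in\Omega$, and let $v$ be compatible with $\mathcal S^{t_0}$, with $\|v(p)\|\le2R$. Then there is a $1$-Lipschitz field $V$ on $\Omega\times\{t\in\Theta:t\ge t_0\}$ with $V(x,t)\in G^t(x)$ and $V(p,t_0)=v(p)/L$.*

*Proof.* Put $r=2^k$. Let $W_r^t$ be the set of tuples $(x_a,v_a)_{a=0}^r$ with

$$x_a\in\Omega,\quad v_a\in G^t(x_a),\quad\|v_a\|\le6R,\quad\|v_a-v_b\|\le\|x_a-x_b\|. \tag{3.7}$$

For $l=r-1,\ldots,0$ let $W_l^t$ be the set of tuples $(x_a,v_a)_{a=0}^l$ which, for every $x\in\Omega$, can be extended by some pair $(x,v')$ to a tuple of $W_{l+1}^t$. These sets are definable, and their tuples satisfy (3.7). By downward induction they contain every tuple taken from the graph over $\Omega$ of a compatible field which is bounded there by $6R$. In particular they are nonempty, and $(p,v(p))\in W_0^{t_0}$.

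Apply Lemma 3 to the $\delta_m$ and to the distance functions of the $W_l^t$. Let $E$ be the union of the exceptional sets, and let $\tau$ be the sum of the functions $\phi$ and of $R\arctan t$. Then (i) holds. Moreover, for $s\le t$ in $\Theta$, every tuple of $W_l^s$ is within $\tau(t)-\tau(s)$ of a tuple of $W_l^t$.

Let points $(x_a,t_a)$, $1\le a\le r$, be given with $t_0\le t_1\le\cdots\le t_r$. Start with $(x_0,v_0)=(p,v(p))$. Move this tuple into $W_0^{t_1}$ and append a pair $(x_1,v_1)$. Move the result into $W_1^{t_2}$ and append a pair $(x_2,v_2)$, and so on. When the $b$th pair is appended, the $a$th pair has moved by at most $\tau(t_b)-\tau(t_a)$. So (3.7) gives

$$\|v_a-v_b\|\le2\rho\big((x_a,t_a),(x_b,t_b)\big).$$

Thus the map

$$(x,t)\mapsto\{v'\in G^t(x):\ \|v'-v(p)\|\le2\rho((x,t),(p,t_0))\}$$

has $2$-Lipschitz selections on all sets of at most $r$ points. Apply the selection theorem and divide by $L$. $\square$

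*Proof of Theorem 1.* Suppose first that all $t_i$ lie in a set $\Theta$ which is either a component of $\mathbb R\setminus E$ or a single point. For a single point, (i) and (ii) of Lemma 4 hold trivially, for every $R$.

Form a continuous piecewise linear path $(x(\theta),t(\theta))$, $\theta\in I_0$, which alternately moves $x$ from $x_{i-1}$ to $x_i$ with $t=t_i$, and moves $t$ from $t_i$ to $t_{i+1}$ with $x=x_i$. Let $\mu$ be the measure which spreads the mass $c_i$ uniformly over the parameter interval of the $i$th step.

Let $V$ be a field as in (ii), defined at time $t_i$. If $z_i$ is the $i$th base point and $x\in[x_{i-1},x_i]$, then

$$|\langle V(x,t_i),x_i-x_{i-1}\rangle|\le|\langle V(z_i,t_i),x_i-x_{i-1}\rangle|+\|x-z_i\|\,\|x_i-x_{i-1}\|\le c_i. \tag{3.8}$$

For a closed interval $I\subset I_0$ let $\tau_I$ be the increment of $\tau(t(\theta))$ over $I$, and put

$$\ell_I=\operatorname{diam}x(I)+\tau_I.$$

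Write $\ell_0,\tau_0$ for the values at $I_0$. We may assume that $\ell_0>0$. Any $I$ with $\ell_I>0$ can be divided into finitely many consecutive intervals $J$ with

$$\ell_I/4\le\ell_J\le\ell_I/2.$$

To do so, cut off intervals with $\ell_J=\ell_I/4$ and join the remainder to the last one. Repeating this from $I_0$ gives a tree of intervals. Let $\sigma(I)$ be the sum of $\ell_J^2$ over $I$ and its descendants. It is finite because the path has finite $\rho$-length.

If $V$ is defined along $I$ and $\theta_1<\theta_2$ lie in $I$, then

$$\big|\big\langle V(x(\theta_1),t(\theta_1)),\,x(\theta_2)-x(\theta_1)\big\rangle\big|\le\mu(I)+4\sigma(I). \tag{3.9}$$

This follows by the telescoping argument of Young [18]. Each generation of descendants of $I$ partitions $[\theta_1,\theta_2]$ and gives a left endpoint Riemann sum for $\int\langle V,dx\rangle$. The first sum is the inner product in (3.9). Passing to the next generation changes the sum by at most $4\sum\ell_J^2$, taken over the new generation. The sums tend to the integral, which is at most $\mu(I)$ in absolute value by (3.8).

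Put $\varepsilon=1/(48N)$, $M=320N^2L$ and $\delta_0=\infty$. Call an interval $I$ of the tree *$m$-good* if $\delta_m\ge M\ell_I$ along $I$. Descendants of $m$-good intervals are $m$-good. Let $U_m$ be the sum of $\ell_I^2$ over the $m$-good intervals, and let $U_{k+1}=0$. We split $U_m$ into three parts.

*Case 1: $\tau_I\ge\varepsilon\ell_I$.* In generation $\nu$ we have $\ell_I\le2^{-\nu}\ell_0$, and the $\tau_I$ add up to $\tau_0$. So these intervals contribute at most $2\ell_0\tau_0/\varepsilon$.

*Case 2: $m<k$, and $\delta_{m+1}>\varepsilon\ell_I$ at some point of $I$.* Follow a chain of descendants containing that point to the first $J$ with $\ell_J\le\varepsilon\ell_I/(2M)$. Then $J$ is $(m+1)$-good, and $\ell_I\le(8M/\varepsilon)\ell_J$. The intervals $I$ which lead to a given $J$ are ancestors of $J$, and their sizes at least double from one to the next. So this case contributes at most $2(8M/\varepsilon)^2U_{m+1}$.

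*Case 3: all other $m$-good intervals.* Write $\ell=\ell_I$, and let $t_0$ be the time at the left end of $I$. Every point of $x(I)$ is within $2\varepsilon\ell$ of $X_m^{t_0}$. The connected set $x(I)$ has diameter at least $\ell/2$, so it contains $N+1$ points with mutual distances at least $\ell/(2N)=24\varepsilon\ell$. Choose a nearest point of $X_m^{t_0}$ to each. These nearest points have mutual distances at least $20\varepsilon\ell$, and they lie in $\Omega$ because $0\in X_m^{t_0}$. For $m=0$ this contradicts Lemma 2, so $m\ge1$.

Let $w_I\ge M\ell$ be the minimum of $\delta_m$ along $I$. Each of the nearest points $p$ satisfies

$$\delta_m(p,t_0)\ge w_I-3\varepsilon\ell\ge w_I/2.$$

Hence two of them, $p$ and $p'$, lie in one piece. Let $\theta_1<\theta_2$ be the corresponding parameters. Since $\|p'-p\|\le2\ell<\delta_m(p,t_0)/2$, Lemma 2 gives a field $v$ satisfying (3.4). We have $\|v(p)\|\le\|p\|\le2R$, so (ii) gives a field $V$. Then

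$$\langle V(p,t_0),x(\theta_2)-x(\theta_1)\rangle\ge(10\varepsilon\ell-4\varepsilon\ell)\|V(p,t_0)\|\ge\frac{\ell w_I}{16N^2L}.$$

Replacing $(p,t_0)$ by $(x(\theta_1),t(\theta_1))$ changes the left side by at most $\ell^2\le\sigma(I)$. By (3.9),

$$\ell_I^2\le80N^2L\,\frac{\ell_I}{w_I}\big(\mu(I)+\sigma(I)\big).$$

Along a decreasing chain of $m$-good intervals, the ratio $\ell_I/w_I$ is at most $1/M$ and is at least halved in each generation. Its sum along the chain is therefore at most $2/M$. Interchanging the summations, we find that Case 3 contributes at most

$$\frac{160N^2L}{M}\big(\mu(I_0)+U_m\big)=\tfrac12\big(\mu(I_0)+U_m\big).$$

As $U_m$ is finite, the three cases give

$$U_m\le\mu(I_0)+4\ell_0\tau_0/\varepsilon+4(8M/\varepsilon)^2U_{m+1},\qquad m=0,\ldots,k.$$

Hence $\ell_0^2\le U_0\le C(\mu(I_0)+\ell_0\tau_0)$ with $C=C(k,n,d)$, and so

$$\|x_l-x_0\|\le\ell_0\le\Big(C\sum c_i\Big)^{1/2}+C\big(\tau(t_l)-\tau(t_1)\big). \tag{3.10}$$

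When $\Theta$ is a point this proves (a).

For (b), split the indices into at most $2|E|+1$ consecutive runs, in each of which the $t_i$ lie in one point of $E$ or in one component of its complement. Adding (3.10) over the runs gives (3.2) with $K^2=(2|E|+1)C$ and $\psi=C\tau$.

For the last assertion rescale $x$ so that $R=1$. This preserves complexity and divides costs by $R^2$. The moving pools in question then form one semialgebraic family, and the uniformity in Lemma 3 applies. $\square$

*Remark.* The proof does not give an explicit value of $K$. Also, o-minimality suffices in the variable $t$ but not in $x$. For $S(x)=e^{-1/x}$, small gradient steps from $2a$ to $a>0$ have total cost close to $\int_a^{2a}x^2\,dx$, so (3.1) fails as $a\to0$.

**Corollary 1.** *Let $W$ be any finite product of operators which are tame at $y$, for one pool and with one constant $\beta$. Then, with $K=K(k,n,d)$,*

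$$\|W(x)-x\|^2\le K^2\beta\big(\|x-y\|^2-\|W(x)-y\|^2\big). \tag{3.11}$$

*For such operators the iteration (1.1) converges. It moves a distance $\epsilon$ or more over at most $K^2\beta\|x_0-y\|^2/\epsilon^2$ nonoverlapping ranges of indices.*

*Proof.* Add the cost inequalities (2.1) and apply (3.1). The other statements follow because $\|x_i-y\|^2$ is nonincreasing. $\square$

We next consider the asynchronous scheme

$$x_i=\alpha_ix_{i-1}+(1-\alpha_i)T_i(x_{i-r_i}),\qquad i=1,2,\ldots, \tag{3.12}$$

with $x_i=x_0$ for $i\le0$. We assume that, for some integer $H$ and some $\alpha\in(0,1)$,

$$1\le r_i\le H,\qquad0\le\alpha_i\le1,\qquad\alpha_i\ge\alpha\ \text{ whenever }r_i>1. \tag{3.13}$$

This includes (1.1) and the asynchronous scheme of [7]. No condition is placed on the order of the operators.

**Theorem 2.** *Let $\mathcal S^t$ be a moving pool and let $t_1\le t_2\le\cdots$. Let $T_i$ be tame at $y_i$ for $\mathcal S^{t_i}$, with a constant $\beta$ independent of $i$, and suppose that $\sum\|y_{i+1}-y_i\|<\infty$. If (3.13) holds, then the sequence (3.12) converges, and*

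$$\sum_i(1-\alpha_i)\|T_i(x_{i-r_i})-x_{i-r_i}\|^2<\infty. \tag{3.14}$$

*Proof.* Put $w_i=x_{i-r_i}$ and $\Delta_i=T_i(w_i)-w_i$. Let $c_i\ge\|\Delta_i\|^2$ be the cost of the step $w_i\to T_i(w_i)$. Set $y_i=y_1$ for $i\le0$. The numbers $b_i=\sum_{l=i-H+1}^i\|y_l-y_{l-1}\|$ are summable, and

$$\|x_i-y_i\|\le\max_{1\le r\le H}\|x_{i-r}-y_{i-r}\|+b_i.$$

So the iterates are bounded, and by (2.1) so are the base points. For $a_i=\|x_i-y_i\|^2$, the identity for the squared norm of a convex combination gives, with a constant $C$,

$$a_i\le\alpha_ia_{i-1}+(1-\alpha_i)a_{i-r_i}-e_i+Cb_i, \tag{3.15}$$

where

$$e_i=(1-\alpha_i)c_i/\beta+\alpha_i(1-\alpha_i)\|T_i(w_i)-x_{i-1}\|^2.$$

We now average recent iterates, as in Tsitsiklis, Bertsekas and Athans [16]. Consider the random walk which jumps from $l\ge1$ to $l-1$ with probability $\alpha_l$, and to $l-r_l$ with probability $1-\alpha_l$. For $i\ge0$ let $\nu_i$ be the law of its first position not exceeding $i$. Let the starting point tend to infinity along a subsequence on which all these laws converge, and keep the notation $\nu_i$ for the limits.

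Then $\nu_i$ is supported on $\{i-H+1,\ldots,i\}$, and $\nu_{i-1}$ arises from $\nu_i$ by letting the mass $\pi_i=\nu_i(\{i\})$ make one jump. The walk visits $\{i,\ldots,i+H-1\}$, and each jump has length one with probability at least $\alpha$. Hence $\pi_i\ge\alpha^H$.

Let $\xi_i$ and $\bar a_i$ be the $\nu_i$-averages of the $x_l$ and of the $a_l$. By (3.12) and (3.15),

$$\xi_i-\xi_{i-1}=\pi_i(1-\alpha_i)\Delta_i,\qquad\bar a_i\le\bar a_{i-1}-\alpha^He_i+Cb_i.$$

Thus $\sum e_i<\infty$, which proves (3.14). Considering $r_i=1$ and $r_i>1$ separately, we see that

$$\|x_i-x_{i-1}\|^2\le\max(\beta,1/\alpha)\,e_i.$$

So the numbers $s_i=\operatorname{diam}\{x_{i-H},\ldots,x_{i-1}\}$ are square summable.

Now $\xi_{i-1}\to\xi_i$ is a step of $\mathcal S^{t_i}$ with the same base point as $w_i\to T_i(w_i)$. Since $\|\xi_{i-1}-w_i\|\le s_i$, its cost is at most

$$(1-\alpha_i)\big(c_i+\|\Delta_i\|s_i\big)\le2\beta e_i+s_i^2.$$

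These costs are summable, and $\psi(t_i)$ converges. By Theorem 1(b), $\{\xi_i\}$ is a Cauchy sequence. Finally $\|x_i-\xi_i\|\le s_{i+1}\to0$. $\square$

## 4 Applications to linear systems with constraints

Consider a system $Ax=f$ with finitely many closed semialgebraic constraints. Let $B_1,\ldots,B_n$ be the hyperplanes of the equations together with the constraint sets, and let $B$ be their intersection. We use the operators of Example 1 with $\eta\le\omega\le2-\eta$.

Suppose first that the sets are convex and $B\ne\emptyset$. By the Łojasiewicz inequality, on any ball there are $\kappa>0$ and $0<\vartheta\le1$ with

$$\operatorname{dist}(x,B)\le\kappa\max_j\operatorname{dist}(x,B_j)^\vartheta. \tag{4.1}$$

Borwein, Li and Yao [3] derived rates for cyclic projections from such a bound. The usual extension to other orders loses a factor which grows with the time needed to visit every set. Corollary 1 removes this factor. Call a block of consecutive steps a *round* if it uses every set at least once.

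**Corollary 2.** *Let the $B_j$ be convex with $B\ne\emptyset$, and let (4.1) hold on a ball centred in $B$ and containing $x_0$. Suppose that (1.1) consists of infinitely many rounds of arbitrary lengths, ending at $i_1<i_2<\cdots$. Then its limit $x$ lies in $B$, and for $\vartheta<1$*

$$\|x_{i_r}-x\|\le Cr^{-\vartheta/(2-2\vartheta)}.$$

*For $\vartheta=1$ the error decreases geometrically in $r$. The constants do not depend on the order of the steps or on the lengths of the rounds.*

*Proof.* Put $\varrho_r=\operatorname{dist}(x_{i_r},B)$, and let $y$ be the point of $B$ nearest to $x_{i_r}$. All the operators are tame at $y$. By (3.11), any two iterates of the next round, including $x_{i_r}$, are within $K\sqrt\beta\,(\varrho_r^2-\varrho_{r+1}^2)^{1/2}$ of each other. When $B_j$ is used, the distance from the current iterate to $B_j$ is at most $1/\eta$ times the length of the step. Hence

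$$\max_j\operatorname{dist}(x_{i_r},B_j)^2\le K^2\beta(1+1/\eta)^2(\varrho_r^2-\varrho_{r+1}^2).$$

By (4.1), $\varrho_{r+1}^2\le\varrho_r^2-c\varrho_r^{2/\vartheta}$ with $c>0$ independent of the order. This gives the stated rates for $\varrho_r$. All later iterates stay within $\varrho_r$ of $y$, so $\|x_{i_r}-x\|\le2\varrho_r$. $\square$

*Remark.* If $f=0$ and the constraints are cones, such as bounds on sparsity or rank, Corollary 1 and Theorem 2 apply with $y=0$ and without convexity. We do not claim that the limit is nonzero.

*Remark.* Theorem 1(a) needs no common point. Successive nearest point projections onto arbitrary closed semialgebraic sets $B_j$ converge whenever the steps are square summable. Boundedness need not be assumed, and (1.2) bounds the distance to the limit in terms of the tail of the series.

## 5 Infinite pools of projections

Theorem 3 of [7] assumes that the distances of the operators from a finite pool are summable. This excludes, for example, coefficients which approach their limits like $1/\log i$. Theorem 2 requires no rate of approach.

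**Theorem 3.** *Let the closed sets $B_1^t,\ldots,B_n^t$ form a moving pool. Suppose that for every $t$ there is a point in a fixed ball about which all $n$ sets are star-shaped. (For convex sets this means that they have a common point in the ball.) Let $t_1\le t_2\le\cdots$, let the indices $j_i$ be arbitrary, and let $T_i$ be a relaxed nearest point operator for $B_{j_i}^{t_i}$ with $0<\omega_i\le2-\eta$. Then (1.1) converges, and so does (3.12) under the condition (3.13).*

*If moreover $t_i\to\infty$, $\omega_i\ge\eta$ and $\alpha_i\le1-\eta$, then the limit $x$ satisfies $\lim_{t\to\infty}\operatorname{dist}(x,B_j^t)=0$ for every index $j$ which is used infinitely often.*

*Proof.* Choose the point $y(t)$ of the hypothesis definably. Its coordinates are bounded and piecewise monotone, so $\sum\|y(t_{i+1})-y(t_i)\|<\infty$. Example 1 and Theorem 2 give convergence.

Under the additional assumptions, (3.14) shows that $\operatorname{dist}(x,B_j^{t_i})\to0$ along the indices with $j_i=j$. The definable function $t\mapsto\operatorname{dist}(x,B_j^t)$ is eventually monotone, so it tends to $0$. $\square$

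In particular, consider systems $A(t)x=f(t)$ with nonzero rows, definable entries, and solutions in a fixed ball. Kaczmarz's method converges for every order of the rows and every nondecreasing sequence of parameters, even if the rank of $A(t)$ drops in the limit.

Definability cannot be replaced by smoothness and rapid convergence in $t$, even for two planes.

*Example 5.* In $\mathbb R^3$, with coordinates $(a,b,c)$, let $P$ be the orthogonal projection onto the plane $c=0$. Let $P^t$ be the orthogonal projection onto the plane

$$c=e^{-t}(b\cos t-a\sin t).$$

Then $\|P^t-P\|\le e^{-t}$. The two planes meet in the line spanned by $p(t)=(\cos t,\sin t,0)$, and the powers of $PP^t$ tend to the projection onto this line.

Put $s_l=1+\frac12+\cdots+\frac1l$ and $\lambda=\prod_{i\ge1}\cos(1/i)>0$. Start from $p(0)$. In the $l$th stage alternate $P^{s_l}$ and $P$ until their product is within $2^{-l-1}\lambda$ of the projection onto the line. The iterate at the end of this stage is within $\lambda/2$ of

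$$\Big(\prod_{i\le l}\cos\frac1i\Big)\,p(s_l).$$

These points accumulate on a whole circle of radius $\lambda$. So the iteration does not converge.

*Remark.* The closing remark of [7] states that, for nonexpansive operators and regulated control, summability may be weakened to convergence of the operators to the finite pool. Example 5 shows that this is not correct as stated: its operators are orthogonal projections which converge in norm to the single paracontraction $P$. Theorem 3 gives a hypothesis under which both summability and regulation can be dropped.
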